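\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of Deterministic Multicalibration:\\ One Gibbs Draw in Place of Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle and sample complexity bounds of Haghtalab, Jordan and Zhao for deterministic $k$-class multicalibration.
Their sample bound rests on a theorem from adaptive data analysis.
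We instead draw the whole sequence of boosting updates at once from a Gibbs distribution.
Bayes' rule and Jensen's inequality show that every sequence ending in a miscalibrated predictor is far less likely than one of its one-step extensions, so such sequences are rare.
The proof also removes logarithmic factors from both bounds, and it lowers the sample complexity of multicalibration with square-root error tolerances from $\eps^{-4}$ to $\eps^{-3}$.
\end{abstract}

\section{Introduction}
Multicalibration asks that a predictor's probabilities be unbiased on each of its level sets, within each of many overlapping groups~\cite{HKRR18}.
The usual way to obtain a deterministic multicalibrated predictor is to find a violated constraint, patch the predictor there, and repeat.
Haghtalab, Jordan and Zhao~\cite{HJZ23} analyze this process as a game between a no-regret learner and a best-responding adversary.
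Their leading guarantee, Theorem~4.3 in the arXiv version, concerns $k$ classes, a family $\cS$ of groups, $\lambda$ bins per class, and tolerance $\eps$.
It says that $O(\eps^{-2}\ln k)$ calls to an agnostic learning oracle suffice, and that
\begin{equation}\label{eq:target}
\widetilde O\Big(\eps^{-3}\big(\sqrt{\ln k}\,\ln(k|\cS|/\delta)+k\ln\lambda\big)\Big)
\end{equation}
samples suffice to implement these calls with probability $1-\delta$.
Their $\widetilde O$ hides logarithmic factors, including powers of $\ln(1/\eps)$ and a factor $\sqrt{\ln(1/\delta)}$.

The difficult part is the exponent $3$.
There are about $\eps^{-2}$ rounds, and each needs an estimate of accuracy $\eps$.
Fresh data in every round therefore costs $\eps^{-4}$, as does a union bound over all sequences of patches.
To do better, \cite{HJZ23} invoke a theorem of Bassily et al.~\cite{BNS16}.
Its proof combines a private selection rule, the advanced composition theorem, and a transfer theorem from privacy to generalization.

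Our approach is to \emph{choose all the patches in a single random draw}, favoring sequences that are short and have small empirical squared loss.
If the predictor given by a sequence is miscalibrated, then one more patch lowers its loss, and the longer sequence is $1/\delta$ times as likely.
Different sequences have different extensions, so the miscalibrated sequences have total probability at most $\delta$.
This has two consequences, summarized in Table~\ref{tab:summary}.

\medskip\noindent
\textbf{1) A simpler proof.}
Theorems~\ref{thm:oracle} and~\ref{thm:sample} give the oracle bound and the sample bound.
Both start from the expansion of a square (Fact~\ref{fact:patch}).
The sample bound needs only one further step, Lemma~\ref{lem:gibbs}, and uses no regret bound, composition theorem, martingale or concentration inequality.

\medskip\noindent
\textbf{2) Stronger guarantees.}
The oracle bound no longer depends on $k$, and the sample bound has no hidden factors.
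Theorem~\ref{thm:sqrt} uses the same lemma to obtain tolerances $\eps\sqrt{\Pr(x\in S)}$ at the rate $\eps^{-3}$.
For this problem, \cite[Theorem~5.7]{HJZ23} prove the rate $\eps^{-4}$ and suggest that $\eps^{-3}$ is attainable.

\medskip
The Gibbs draw replaces the oracle altogether, and our sampler for it takes time exponential in $\eps^{-2}$.
The theorem of~\cite{HJZ23} makes no claim about running time, but it is phrased for a particular algorithm whose calls are answered one at a time.
Appendix~\ref{app:calls} gives a self-contained proof of that phrasing too, by more conventional means.
Nothing in the main text depends on it.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l l l l l|}
\hline
Tolerance & Complexity & Bound in \cite{HJZ23} & This paper & Reference\\
\hline\hline
$\eps$ & Oracle & $O(\eps^{-2}\ln k)$ & $\lceil 8\eps^{-2}\rceil$ & Thm~\ref{thm:oracle}\\
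\hline
$\eps$ & Sample & Equation~\eqref{eq:target} & $\lceil128\eps^{-3}\ln(N/\delta)\rceil$ & Thm~\ref{thm:sample}\\
\hline
$\eps\sqrt{\Pr(x\in S)}$ & Sample & $\widetilde O(\eps^{-4}\ln k\cdot\ln(N/\delta))$ & $O\big(\eps^{-3}\ln(N\log_2(3/\eps)/\delta)\big)$ & Thm~\ref{thm:sqrt}\\
\hline
\end{tabular}
\caption{Costs of learning a deterministic multicalibrated predictor. Here $N=2k|\cS|\lambda^k$ counts the signed calibration constraints, and $\delta$ is the failure probability.}
\label{tab:summary}
\end{table}

\subsection{Related Work}
Patching, its analysis by squared loss, and the use of differential privacy to reuse data all appear in the paper that introduced multicalibration~\cite{HKRR18}.
Multi-class versions were developed in~\cite{GKSZ22}.
Dwork et al.~\cite{DLLT23} obtained the logarithmic dependence on $k$ concurrently with~\cite{HJZ23}, also through no-regret learning.
Additive patches followed by projection onto the simplex are standard (see, e.g.,~\cite{HJD25}), and we claim no novelty for Fact~\ref{fact:patch} or for the argument behind Theorem~\ref{thm:oracle}.
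The dependence on $k$ disappears there because each constraint involves a single class.

Noarov and Roth~\cite{NR26} found a different route to deterministic predictors, later adapted to ERM oracles in~\cite{Oko26}.
For scalar outcomes, which include the case $k=2$, they satisfy $N$ constraints with $\widetilde O(\eps^{-2}\ln N)$ samples.
That rate is better than both~\eqref{eq:target} and ours.
Their proof builds confidence intervals at repeated features, runs an online algorithm restricted to those intervals, converts it to a randomized batch predictor, and rounds the result over a learned partition.
Our aim is the shortest argument for every $k$.

Several earlier ideas enter our sample bound.
B\l{}asiok et al.~\cite{BGHKN24} derive multicalibration from the fact that a slightly larger model cannot much improve the population squared loss, and we use the same criterion.
The Gibbs draw is the exponential mechanism of McSherry and Talwar~\cite{MT07}, which Blum, Ligett and Roth~\cite{BLR08} applied to short descriptions of a dataset.
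Studying one sample point conditionally on the output is the viewpoint of Jung et al.~\cite{JLN20}.
In private query release, Fitzsimons~\cite{Fit26} also builds a stable distribution on whole update sequences, using a likelihood envelope.
The step we have not seen elsewhere is the comparison of each sequence with its own extension, in Lemma~\ref{lem:gibbs}(ii).

\section{Preliminaries}
Let $D$ be a distribution over points $z=(x,y)\in\cX\times[k]$, with $k\ge2$, and let $\delta_y$ be the $y$th standard basis vector of $\mathbb R^k$.
A \emph{deterministic predictor} is a map $h$ from $\cX$ to the probability simplex $\Delta_k$.
The algorithm that finds it may be randomized, as in~\cite{HJZ23}.
Throughout, $\eps,\delta\in(0,1)$, the set $\cS$ is a finite nonempty family of measurable subsets of $\cX$, and $V_\lambda$ is the partition of $[0,1]$ into $\lambda$ intervals of equal length.

\begin{definition}
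A predictor $h$ is \emph{$(\cS,\eps,\lambda)$-multicalibrated} on $D$ if, for all $S\in\cS$, $v\in V_\lambda^k$ and $j\in[k]$,
\[
\Big|\,\E_{(x,y)\sim D}\big[(h(x)_j-1[y=j])\cdot 1[x\in S,\ h(x)\in v]\big]\Big|\le\eps .
\]
\end{definition}

\paragraph{Objectives.}
Let $\cG=\{\pm1\}\times[k]\times\cS\times V_\lambda^k$ and $N=|\cG|=2k|\cS|\lambda^k$.
For an \emph{objective} $a=(\sigma,j,S,v)\in\cG$, write
\[
u_a(h,x)=\sigma\cdot1[x\in S,\ h(x)\in v]\cdot\delta_j,\qquad
\ell_a(h,z)=\langle u_a(h,x),\,h(x)-\delta_y\rangle,\qquad
\cL_{D,a}(h)=\E_{z\sim D}\,\ell_a(h,z).
\]
Then $\|u_a\|_2\le1$ and $|\ell_a|\le1$.
Multicalibration says exactly that $\cL_{D,a}(h)\le\eps$ for every $a\in\cG$.

\paragraph{Oracles.}
An objective $a$ is an \emph{$\alpha$-best response} to $h$ if $\cL_{D,a}(h)\ge\max_{b\in\cG}\cL_{D,b}(h)-\alpha$.
The \emph{agnostic learning oracle} takes $h$ and returns an $(\eps/4)$-best response.
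This is the oracle $\mathcal A_{\eps/8}$ of~\cite{HJZ23}, whose objectives are scaled as $(1+\ell_a)/2$.

\section{Tools for Finding Local Minima of the Squared Loss}

\paragraph{Patches.}
Let $B(h,z)=\frac12\|h(x)-\delta_y\|_2^2\in[0,1]$ be the squared loss, and let $\Pi$ be Euclidean projection onto $\Delta_k$.
The \emph{patch} of $h$ by an objective $a$ with step $\eta>0$ is the predictor
\[
h^{a,\eta}(x)=\Pi\big(h(x)-\eta\,u_a(h,x)\big).
\]

\begin{fact}\label{fact:patch}
At every point $z=(x,y)$,
\[
B(h,z)-B(h^{a,\eta},z)\ \ge\ \eta\,\ell_a(h,z)-\tfrac12\eta^2\|u_a(h,x)\|_2^2 .
\]
\end{fact}
\begin{proof}
Projection onto $\Delta_k$ does not increase the distance to $\delta_y\in\Delta_k$.
Hence $B(h^{a,\eta},z)\le\frac12\|h(x)-\delta_y-\eta u_a(h,x)\|_2^2$.
Expand the square.
\end{proof}

\paragraph{Gibbs draws.}
A sequence of patches is a word over a finite alphabet.
We write $|w|$ for the length of a word $w$, and $wa$ for $w$ followed by the letter $a$.
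The next lemma finds a word whose loss no single letter can reduce by much, as measured on a distribution close to $D$.

\begin{lemma}[Gibbs draws are locally optimal]\label{lem:gibbs}
Suppose every finite word $w$ over an alphabet of $M$ letters has a loss function $c_w:\cX\times[k]\to[0,1]$.
Let $\gamma,\kappa>0$ and $\theta\in(0,1)$.
Draw $Z=(z_1,\dots,z_n)\sim D^n$, and then draw a word $W$ from
\begin{equation}\label{eq:gibbs}
P_Z(w)\ \propto\ (\theta/M)^{|w|}\exp\Big(-\gamma\sum_{i=1}^n c_w(z_i)\Big).
\end{equation}
Let $D_w$ be the law of $z_1$ given $W=w$.
Call $w$ \emph{improvable} if $\E_{D_w}[c_w-c_{wa}]\ge\kappa$ for some letter $a$. Then:
\begin{enumerate}
\item[(i)] every $D_w$ has a density with respect to $D$ with values in $[e^{-2\gamma},e^{2\gamma}]$;
\item[(ii)] $W$ is improvable with probability at most $(M/\theta)\,e^{-\gamma n\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
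The words of length $m$ have total weight at most $\theta^m$, so \eqref{eq:gibbs} defines a distribution.
Put $p(w)=\Pr(W=w)=\E\,P_Z(w)>0$.

(i) Replacing $z_1$ changes each weight in~\eqref{eq:gibbs}, and hence their sum, by a factor in $[e^{-\gamma},e^{\gamma}]$.
It therefore changes $P_Z(w)$ by a factor in $[e^{-2\gamma},e^{2\gamma}]$.
Averaging over $z_2,\dots,z_n$ and over a replacement drawn from $D$ shows that $\Pr(W=w\mid z_1)/p(w)$ lies in this interval.
By Bayes' rule, this ratio is the density of $D_w$.

(ii) For each improvable $w$, fix a letter $a=a(w)$ that improves it.
The normalizing constant cancels in $P_Z(wa)/P_Z(w)$, so
\[
\frac{p(wa)}{p(w)}
=\E\left[\frac{P_Z(wa)}{P_Z(w)}\ \middle|\ W=w\right]
=\frac\theta M\,\E\left[\exp\Big(\gamma\sum_{i=1}^n(c_w-c_{wa})(z_i)\Big)\ \middle|\ W=w\right]
\ \ge\ \frac\theta M\,e^{\gamma n\kappa}.
\]
The first equality holds because, given $W=w$, the sample has density $P_Z(w)/p(w)$ with respect to $D^n$.
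The inequality is Jensen's, since by symmetry every $z_i$ has conditional law $D_w$.
The words $wa(w)$ are distinct, as deleting the last letter recovers $w$.
Therefore
\[
1\ \ge\sum_{w\text{ improvable}}p(wa(w))\ \ge\ \frac\theta M\,e^{\gamma n\kappa}\,\Pr(W\text{ is improvable}).\qedhere
\]
\end{proof}

\section{Deterministic Multicalibration}

\paragraph{Learning from an oracle.}
The oracle bound follows by summing Fact~\ref{fact:patch}.
As in~\cite{HJZ23}, the oracle returns an objective without its value, so a small holdout sample decides which iterate to output.

\begin{theorem}\label{thm:oracle}
Let $T=\lceil8\eps^{-2}\rceil$.
For every $D$, the procedure below makes at most $T$ oracle calls, and with probability at least $1-\delta$ it outputs a deterministic $(\cS,\eps,\lambda)$-multicalibrated predictor.
\begin{framed}
\centerline{\underline{Patching with an Oracle}}
\noindent
Draw a holdout sample of size $\lceil128\eps^{-2}\ln(2T/\delta)\rceil$ and take any predictor $h_1$.
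For $t=1,\dots,T$, let $a_t$ be the oracle's answer on $h_t$.
If the holdout mean of $\ell_{a_t}(h_t,\cdot)$ is at most $5\eps/8$, output $h_t$.
Otherwise set $h_{t+1}=h_t^{a_t,\eps/2}$.
\end{framed}
\end{theorem}
\begin{proof}
Consider the run that continues for all $T$ rounds without stopping, and put $L_t=\cL_{D,a_t}(h_t)$.
Taking expectations in Fact~\ref{fact:patch} and summing gives $1\ge\sum_{t\le T}(\eps L_t/2-\eps^2/8)$, so some $L_t$ is at most $\eps/2$.
This run is independent of the holdout.
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ each holdout mean is within $\eps/8$ of its $L_t$.
In that case some round passes the test.
Any round that passes has $L_t\le3\eps/4$, and hence $\max_a\cL_{D,a}(h_t)\le\eps$.
\end{proof}

\paragraph{Learning from samples.}
We now take $\cG$ as the alphabet.
The empty word stands for the constant predictor $(1/k,\dots,1/k)$, and we define $h_{wa}=h_w^{a,\eps/2}$.
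Thus each word $w$ names a deterministic predictor $h_w$ that does not depend on the data.

\begin{theorem}\label{thm:sample}
For every $D$, the procedure below uses
\[
n=\big\lceil128\,\eps^{-3}\ln(N/\delta)\big\rceil=O\Big(\eps^{-3}\big(\ln(k|\cS|/\delta)+k\ln\lambda\big)\Big)
\]
samples, and with probability at least $1-\delta$ it outputs a deterministic $(\cS,\eps,\lambda)$-multicalibrated predictor.
\begin{framed}
\centerline{\underline{Patching in One Draw}}
\noindent
Draw $Z\sim D^n$.
Draw $W$ from~\eqref{eq:gibbs} with $c_w=B(h_w,\cdot)$, $M=N$, $\theta=\delta/M$ and $\gamma=\eps/8$.
Output $h_W$.
\end{framed}
\end{theorem}
\begin{proof}
Suppose $h_w$ is not multicalibrated, so that $\cL_{D,a}(h_w)>\eps$ for some $a$.
By Lemma~\ref{lem:gibbs}(i), the density of $D_w$ is at least $1-\eps/4$, so $D_w$ is within total variation distance $\eps/4$ of $D$.
Since $|\ell_a|\le1$, we get $\cL_{D_w,a}(h_w)>\eps/2$.
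Fact~\ref{fact:patch} now gives
\[
\E_{D_w}[c_w-c_{wa}]\ \ge\ \frac\eps2\cdot\frac\eps2-\frac{\eps^2}8=\frac{\eps^2}8 .
\]
So $w$ is improvable with $\kappa=\eps^2/8$.
By Lemma~\ref{lem:gibbs}(ii), such words have total probability at most $(N^2/\delta)\,e^{-n\eps^3/64}\le\delta$.
\end{proof}

This completes the proof of both bounds.
In the exponent $n\eps^3$, one factor of $\eps$ keeps $D_w$ close to $D$, and the other two are the gain from a patch.
The comparison pays only for one extra letter, so the number of patches plays no role.

\paragraph{One algorithm for both bounds.}
The procedure of Theorem~\ref{thm:oracle} may start anywhere, so we may start it at the output of Theorem~\ref{thm:sample} for tolerance $\eps/2$.
With probability at least $1-2\delta$ it then stops after its first oracle call.
By Hoeffding's inequality, that call can be answered with probability $1-\delta$ by maximizing over $\cG$ on $O(\eps^{-2}\ln(N/\delta))$ fresh samples.
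The whole algorithm, oracle included, then uses $O(\eps^{-3}\ln(N/\delta))$ samples.

\paragraph{Predictor size and running time.}
The sampled predictor is as succinct as the one built by the oracle.
The empty word has loss at most $1/2$, so its weight in~\eqref{eq:gibbs} is at least $e^{-\gamma n/2}\ge e^{-1/16}\theta^{T}$, where $T=\lceil8\eps^{-2}\rceil$.
Words longer than $T$ have total weight at most $\theta^{T+1}/(1-\theta)$.
As $\theta\le\delta/4$, the output has at most $T$ patches with probability at least $1-\delta$.

To sample~\eqref{eq:gibbs}, choose a length $m$ with probability $(1-\theta)\theta^m$, choose $m$ uniform letters, and accept the word with probability $\exp(-\gamma\sum_ic_w(z_i))$.
The expected number of trials until acceptance is at most $e^{\gamma n/2}/(1-\theta)=(N/\delta)^{O(1/\eps^2)}$.

\section{Square-Root Guarantees}
A fixed tolerance says little about a rare group, so \cite{HJZ23} also study the tolerance $\eps\sqrt{\Pr(x\in S)}$.
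We obtain it by letting the Gibbs draw choose the step sizes too.
No group masses need to be estimated, and the tolerance can even scale with the mass of the level set inside the group.

\begin{theorem}\label{thm:sqrt}
Let $H$ be the set of powers of two in $[\eps/3,2/3]$, and let $M=N|H|\le N\log_2(3/\eps)$.
For every $D$, the procedure below uses $n=\lceil128\,\eps^{-3}\ln(M/\delta)\rceil$ samples.
With probability at least $1-\delta$, its output $h$ satisfies
\[
|\cL_{D,a}(h)|\ \le\ \eps\sqrt{\Pr\nolimits_D(x\in S,\ h(x)\in v)}\qquad\text{for all }a=(\sigma,j,S,v)\in\cG .
\]
\begin{framed}
\centerline{\underline{Patching in One Draw, with Variable Steps}}
\noindent
Run the procedure of Theorem~\ref{thm:sample} with these values of $M$ and $n$ over the alphabet $\cG\times H$, where the letter $(a,\eta)$ turns $h$ into $h^{a,\eta}$.
\end{framed}
\end{theorem}
\begin{proof}
Suppose $h_w$ fails the conclusion.
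Choosing the sign $\sigma$ suitably, we have $\cL_{D,a}(h_w)>\eps\sqrt\mu$ for some $a$, where $\mu=\Pr_D(x\in S,\ h_w(x)\in v)$.
Both $u_a$ and $\ell_a$ vanish outside this event.
In particular $\cL_{D,a}(h_w)\le\mu$, so $\eps<\sqrt\mu\le1$.
By Lemma~\ref{lem:gibbs}(i), the density of $D_w$ differs from $1$ by at most $e^{\eps/4}-1\le\eps/3$. Hence
\[
\cL_{D_w,a}(h_w)\ge\eps\sqrt\mu-\tfrac13\eps\mu\ge\tfrac23\eps\sqrt\mu,
\qquad
\E_{D_w}\|u_a(h_w,x)\|_2^2\le\tfrac43\mu .
\]
Choose a power of two $\eta$ such that $s=\eta\sqrt\mu$ lies in $[\eps/3,2\eps/3]$.
Since $\eps<\sqrt\mu\le1$, we have $\eta\in H$.
By Fact~\ref{fact:patch}, the letter $(a,\eta)$ lowers the expected loss under $D_w$ by at least
\[
\tfrac23\,s(\eps-s)\ \ge\ \tfrac4{27}\eps^2\ >\ \tfrac18\eps^2 .
\]
So $w$ is improvable with $\kappa=\eps^2/8$, and Lemma~\ref{lem:gibbs}(ii) bounds the failure probability by $(M^2/\delta)e^{-n\eps^3/64}\le\delta$.
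\end{proof}

\appendix
\section{The Original Algorithm, Call by Call}\label{app:calls}
This appendix proves Theorem~4.3 of~\cite{HJZ23} for the algorithm stated there, with every oracle call answered from one shared sample.
It condenses known ideas: the analysis of Hedge~\cite{FS97}, private selection~\cite{MT07,BNS16}, and a martingale bound on likelihood ratios~\cite{DRV10}.

\paragraph{The learner.}
The algorithm starts from the uniform predictor and sets $h_{t+1}(x)_j\propto h_t(x)_j\,e^{-\eta u_j}$, where $u=u_{a_t}(h_t,x)$ and $a_t$ is the oracle's answer on $h_t$.
It outputs the iterate for which $\ell_{a_t}(h_t,\cdot)$ has the smallest holdout mean.
Take $T=\lceil16\eps^{-2}\ln k\rceil$ and $\eta=\sqrt{\ln(k)/T}$.
Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
\[
\ln\frac{h_{t+1}(x)_y}{h_t(x)_y}=-\eta u_y-\ln\sum_jh_t(x)_je^{-\eta u_j}\ \ge\ \eta\,\ell_{a_t}(h_t,z)-\eta^2 .
\]
The left side sums over $t$ to at most $\ln k$.
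So $\sum_{t\le T}\ell_{a_t}(h_t,z)\le2\sqrt{T\ln k}$ at every $z$.
(The same computation applies to mixtures of objectives and gives the regret bound of \cite[Theorem~3.7]{HJZ23}.)
Taking expectations, some round has $\cL_{D,a_t}(h_t)\le\eps/2$.
With a holdout as in Theorem~\ref{thm:oracle}, the selected round has $\cL_{D,a_t}(h_t)\le3\eps/4$ with probability at least $1-\delta$, and its predictor is then multicalibrated.

\paragraph{The oracle.}
Given $Z\sim D^n$, answer the call on $h_t$ by drawing $a_t=a$ with probability proportional to $\exp\big(\gamma\sum_i\ell_a(h_t,z_i)\big)$.

\begin{lemma}\label{lem:calls}
Suppose each $h_t$ is a fixed function of $a_1,\dots,a_{t-1}$. For $\alpha\in(0,1)$, put
\[
\xi=\frac{\alpha\delta}{32},\qquad
\gamma=\frac{\alpha}{51\sqrt{T\ln(2/\xi)}},\qquad
n=\Big\lceil\frac{4\ln(NT/\xi)}{\gamma\alpha}\Big\rceil .
\]
With probability at least $1-\delta$, all $T$ answers are $\alpha$-best responses.
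\end{lemma}
\begin{proof}
Let $W=(a_1,\dots,a_T)$.
Call a sequence $w$ \emph{bad} if one of its answers is not an $\alpha$-best response, and let $p=\Pr(W\text{ is bad})$.
For bad $w$, take the first such round $t$ and an exact best response $a^*$ to $h_t$, and set
\[
g_w(z)=2+\ell_{a^*}(h_t,z)-\ell_{a_t}(h_t,z)\in[0,4],
\]
so that $\E_D\,g_w>2+\alpha$.
For all other $w$, set $g_w=0$.
We bound $\E\,g_W(z_1)$ from both sides.

In any round, the objectives whose empirical value is more than $\alpha/4$ below the largest have total probability at most $Ne^{-\gamma n\alpha/4}\le\xi/T$.
By symmetry among the sample points,
\begin{equation}\label{eq:upper}
\E\,g_W(z_1)=\E\Big[\frac1n\sum_ig_W(z_i)\Big]\le(2+\alpha/4)\,p+4\xi .
\end{equation}

Next draw an independent $z_0\sim D$, and let $Z'$ be $Z$ with $z_1$ replaced by $z_0$.
Let $R_t$ be the probability of $(a_1,\dots,a_t)$ on $Z'$ divided by its probability on $Z$.
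Given $Z$ and $z_0$, this is a martingale with $R_0=1$ and $R_t/R_{t-1}\in[e^{-4\gamma},e^{4\gamma}]$.
Stop it when it first leaves $[1-\alpha/6,1+\alpha/6]$.
The stopped increments are at most $\frac76(e^{4\gamma}-1)\le6\gamma$ in absolute value.
By Azuma's inequality, it leaves the interval with probability at most $2\exp\big(-(\alpha/6)^2/(72T\gamma^2)\big)\le\xi$.
Exchanging $z_0$ and $z_1$, and then using that $z_0$ is independent of $W$, we obtain
\begin{equation}\label{eq:lower}
\E\,g_W(z_1)=\E\big[R_T\,g_W(z_0)\big]\ge(1-\alpha/6)(2+\alpha)\,p-4\xi\ge(2+\alpha/2)\,p-4\xi .
\end{equation}
Together, \eqref{eq:upper} and~\eqref{eq:lower} give $p\le32\xi/\alpha=\delta$.
\end{proof}

With $\alpha=\eps/4$ and $T=\lceil16\eps^{-2}\ln k\rceil$, Lemma~\ref{lem:calls} answers all calls using
\[
O\Big(\eps^{-3}\sqrt{\ln k\cdot\ln\tfrac{2}{\eps\delta}}\;\ln\tfrac{N}{\eps\delta}\Big)
\]
samples, which is~\eqref{eq:target}.
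As in~\cite{HJZ23}, the factor $\sqrt{\ln k}$ multiplying $k\ln\lambda$ is absorbed by $\widetilde O$.
For the learner of Theorem~\ref{thm:oracle} we have $T=\lceil8\eps^{-2}\rceil$, and this factor does not arise.

\end{document}
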